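# Limits of Pure Dynamic Programming for the Count Variables of the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show lower bounds for reasoning about the count variables of a *global cardinality constraint* whose $n$ assignment variables range over intervals of $n'$ values. Katriel and Thiel narrow the count variables in linear time after sorting, provided that their domains are intervals too. We prove that if every used value incurs a charge, then a pure dynamic program, that is, a $(\min,+)$ circuit, needs $n^2n'^3/2^{O(\sqrt{\log n})}$ operations in the worst case to compute the least total charge, for $n'\le n\le n'^{O(1)}$. The same bound holds for the size of a DNNF that represents the feasible count vectors. Both bounds are unconditional and tight up to the subpolynomial factor. Decision diagrams need quasi-polynomial size in the worst case. We also prove that when the count domains may have holes, feasibility is LOGCFL-complete.

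**Keywords**

Constraint programming, GCC, count variables, dynamic programming, lower bounds.

## 1 Introduction

A *Global Cardinality Constraint* (GCC) relates assignment variables $x_1,\dots,x_n$ to count variables $c_1,\dots,c_{n'}$. A solution gives each $x_j$ a value from its domain $D_j\subseteq\{1,\dots,n'\}$, so that the number $c_i$ of occurrences of each value $i$ lies in its domain $E_i$. Throughout this paper every $D_j$ is an interval $[\underline D_j,\overline D_j]$. We call $(c_1,\dots,c_{n'})$ a *feasible count vector* if it belongs to a solution. Given charges $z_1,\dots,z_{n'}\ge0$, we define

$$\mathrm{opt}(z)=\min\Big\{\sum_{i:\,c_i>0}z_i \;\Big|\; c\text{ is a feasible count vector}\Big\}.$$

Katriel and Thiel [8] achieve bound consistency for all variables, including the count variables, in time $O(n+n')$ plus sorting. Their algorithm assumes that all we know about a count is a lower and an upper bound. We ask what it costs to use slightly more information: that a value must be either unused or full, or that using it has a price.

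Quimper, López-Ortiz, van Beek and Golynski [11] showed that holes in the count domains make propagation NP-hard when the $D_j$ are arbitrary sets. Samer and Szeider [14] obtained tractable cases by bounding the treewidth. For interval domains and $E_i=[0,w_i]$, computing $\mathrm{opt}(z)$ is the weighted capacitated interval stabbing problem. Even et al. [4] solve it by dynamic programming in time $O(n^2n'^2(n+n'))$, as quoted in [2]. Chang, Gabow and Khuller [2] reach linear time when all capacities are equal and all charges are 1. We know of no earlier lower bound that accounts for the gap between the first and the fifth power.

In this paper we show that for *pure* dynamic programs, which combine the charges by minima and sums only, the fifth power is the right answer. For $n'\le n\le n'^{O(1)}$ we construct constraints on which every such program performs $n^2n'^3/2^{O(\sqrt{\log n})}$ additions, even if it is designed for that one constraint (Theorem 1). A recurrence of a known type uses $O(n^2n'^3)$ operations. The same bounds hold for compiling the feasible count vectors into decomposable negation normal form (DNNF) [3], a standard way to obtain a propagator that copes with holes. Decision diagrams, and pure programs that add one charge at a time, need size $N^{\Omega(\log N)}$ on some constraints with $n,n'\le N$ (Theorem 2).

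These bounds do not cover algorithms that subtract or that branch on the charges. Our third result involves no such restriction: feasibility with arbitrary count domains is complete for LOGCFL, the class of problems that reduce in logarithmic space to a context-free language. Count domains of the form $\{0\}$ and $\{0,w\}$ suffice (Theorem 3).

All three results come from one construction. To analyze it we use the method of Jerrum and Snir [6], who restrict attention to the cheapest parse trees of a circuit and exchange their subtrees; see also [7, 9]. Komarath, Pandey and Rahul [10] relate parse trees to the width of an underlying graph. Hrubeš and Yehudayoff [5] and Razgon [12] use tree-shaped constraints to obtain quasi-polynomial bounds for branching programs. The new steps are to realize a path, a tree and a global sum in a single GCC with few variables, and to show that all three must be paid for at the same gate.

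## 2 Preliminaries

### 2.1 Circuits and parse trees

Fix a feasible constraint. A *circuit* is a directed acyclic graph whose inputs are charges $z_i$ or real constants, and whose other nodes are binary $\min$ gates and addition gates. It *computes* $\mathrm{opt}$ if its output is $\mathrm{opt}(z)$ for all $z\ge0$. The circuit may depend on the domains in any way. It is *sequential* if every addition has an input among its two operands.

A *parse tree* is obtained by unfolding the circuit from the output, keeping one operand at each $\min$ gate and both operands at each addition. The output is the minimum, over all parse trees, of the sum of the leaves.

### 2.2 The connection to DNNF and decision diagrams

A *DNNF* is built from binary disjunctions and conjunctions. Its inputs are the constant *true* and literals "$c_i=v$" with $v\in E_i$. The two operands of a conjunction must mention disjoint sets of variables. The DNNF represents the vectors in $E_1\times\dots\times E_{n'}$ that satisfy it.

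A *decision diagram* is a directed acyclic graph with such inputs as edge labels, in which no path mentions a variable twice. It represents the vectors that satisfy some path from the source to the sink. We require neither determinism nor a fixed variable order.

**Lemma 1** *Suppose that $0\in E_i$ for all $i$. A DNNF for the feasible count vectors with $s$ conjunctions yields a circuit for $\mathrm{opt}$ with $s$ additions. A decision diagram with $s$ edges yields a sequential circuit with at most $s$ additions.*

**Proof** Replace $\vee$ by $\min$ and $\wedge$ by $+$. Replace "$c_i=v$" by $z_i$ if $v>0$, and all other inputs by 0. A parse tree of the DNNF is a partial assignment. Completing it with zeros gives a feasible vector whose charge is the value of the tree. Conversely, every feasible vector extends some parse tree, and its charge is at least the value of that tree. A decision diagram is a DNNF with one conjunction per edge, which has the edge label as an operand. ∎

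### 2.3 A recurrence with $O(n^2n'^3)$ operations

We include the upper bound for comparison. It splits a solution at the value of the variable whose domain ends last, an idea used by Baptiste [1] and Even et al. [4].

**Lemma 2** *For arbitrary count domains, $\mathrm{opt}$ has a circuit, and the feasible count vectors have a DNNF, of size $O(n^2n'^3)$.*

**Proof** Let $f_i(v)=\infty$ if $v\notin E_i$. Otherwise let $f_i(v)$ be 0 for $v=0$ and $z_i$ for $v>0$. Number the variables so that $\overline D_1\le\dots\le\overline D_n$. For $0\le a<b\le n'$ let
$$X(j,a,b)=\{x_\ell\mid \ell\le j,\ a<\underline D_\ell\le b\}.$$
Consider the assignments of these variables, within their domains, to values in $(a,b]$ that use $b$ exactly $p$ times. Let $T(j,a,b,p)$ be the minimum of $\sum_{a<i<b}f_i(c_i)$ over them. Then $\mathrm{opt}(z)=\min_p\big(T(n,0,n',p)+f_{n'}(p)\big)$.

We have $T(0,a,b,0)=\sum_{a<i<b}f_i(0)$, and the other entries with $j=0$ are infinite. If $\underline D_j\notin(a,b]$, the entry for $j$ equals the entry for $j-1$. Otherwise $T(j,a,b,p)$ is the minimum of the following terms:

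- $T(j-1,a,b,p-1)$, if $b\in D_j$ and $p\ge1$;
- $T'(j-1,a,i)+T(j-1,i,b,p)$ for each $i\in D_j$ with $i<b$, where
$$T'(j-1,a,i)=\min_q\big(T(j-1,a,i,q)+f_i(q+1)\big).$$

Each term describes valid assignments. Conversely, among the assignments with given counts choose one that maximizes the value $i$ of $x_j$. If $i=b$, the first term applies. If $i<b$, no $x_\ell\in X(j-1,a,i)$ has a value $i'>i$. Indeed, $\underline D_\ell\le i<i'\le\overline D_\ell\le\overline D_j$ would allow us to swap the values of $x_\ell$ and $x_j$. So the assignment splits at $i$.

There are $O(n^2n'^2)$ entries of $T$ with $O(n')$ terms each, and $O(nn'^2)$ entries of $T'$ with $O(n)$ terms each. Deleting the infinite terms gives the circuit. To obtain the DNNF, read $f_i(v)$ as "$c_i=v$", $\min$ as $\vee$ and $+$ as $\wedge$. The entry $T(j,a,b,p)$ mentions only $c_{a+1},\dots,c_{b-1}$, so the operands of each conjunction mention disjoint sets of variables. ∎

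## 3 Constructing the hard constraint

A typical addition in Lemma 2 is indexed by three positions and two numbers of size $n$. We now build a constraint that forces this much information through a gate. Its cheapest solutions choose one position in each of $r$ blocks. Neighboring positions are linked, certain distant positions agree in a low-order digit, and the high-order digits satisfy one global equation.

**Parameters.** Let $\Delta,H,U,L,d$ be positive integers such that $L$ divides $U^d$. Define words of parentheses by
$$W_1=(\,),\qquad W_{j+1}=(\,W_jW_jW_j\,).$$
The word $W_\Delta$ has length $r=3^\Delta-1$. A *chord* is a pair $(p,q)$ of positions that hold matching parentheses. Put $M=HU$ and $\Lambda=rL$.

Write each $t\in\{0,\dots,M-1\}$ as $t=Hu(t)+h(t)$ with $0\le h(t)<H$. For $1\le i\le r$ define
$$\varphi_i(t)=\big(u(t)\,U^{\,i\bmod d}\big)\bmod L,\qquad
\eta_i(t)=\begin{cases}h(t)&\text{if position $i$ opens a chord,}\\ H-1-h(t)&\text{otherwise.}\end{cases}$$

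Let $\Omega$ be the set of all $\mathbf t=(t_1,\dots,t_r)\in\{0,\dots,M-1\}^r$ with $h(t_p)=h(t_q)$ for every chord $(p,q)$. Let $\sigma$ be a most frequent value of $\sum_i\varphi_i(t_i)$ on $\Omega$, and let $F\subseteq\Omega$ be the set on which it is attained. The sum is always a nonnegative integer smaller than $\Lambda$, so
$$|F|\ge|\Omega|/(rL).\tag{1}$$

**Values.** The values form consecutive *groups* $B_1,A_1,B_2,A_2,\dots,A_{r-1},B_r$, from left to right. The group $B_i$ is called a *block* and consists of $b_{i,0}<\dots<b_{i,M-1}$. The group $A_i$ consists of $a_{i,1}<\dots<a_{i,2M-1}$.

**Assignment variables.** There are four kinds.

1. Each group is the domain of one *group variable*.
2. For each $i<r$ and $0\le t<M$ there are two *link variables*, with domains $[b_{i,t},\max A_i]$ and $[\min A_i,b_{i+1,t}]$.
3. Each chord $(p,q)$ has $(H-1)\Lambda$ *chord variables* with domain $[\min B_p,\max B_q]$.
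4. There are $\sigma$ *free variables*, whose domain contains all values.

In total there are
$$\text{at most }3rHU\text{ values and at most }4rHU+r^2HL\text{ variables.}\tag{2}$$

**Capacities.** Let $w(a_{i,s})=s$ and $w(b_{i,t})=g_i(t)+\Lambda\eta_i(t)+\varphi_i(t)$, where
$$g_1(t)=t+2,\qquad g_r(t)=M-t+1,\qquad g_i(t)=M+2\quad(1<i<r).$$

We consider two versions of the constraint, one with $E_y=[0,w(y)]$ for every value $y$ and one with $E_y=\{0,w(y)\}$. A set $Y$ of values is a *cover* if all variables can be assigned within their domains to values of $Y$ without exceeding the capacities. In both versions, the values used by a solution form a cover. For a function $f$ on the values we write $f(Y)=\sum_{y\in Y}f(y)$.

For $\mathbf t\in F$ define
$$Y(\mathbf t)=\{b_{i,t_i}\mid 1\le i\le r\}\cup\{a_{i,\,M-t_i+t_{i+1}}\mid 1\le i<r\}.$$

**Example:** Let $H=2$ and $\Delta=U=L=d=1$. The groups are $B_1=[1,2]$, $A_1=[3,5]$ and $B_2=[6,7]$. The link variables have domains $[1,5]$, $[2,5]$, $[3,6]$ and $[3,7]$, and the two chord variables have domain $[1,7]$. The capacities are

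| $y$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $w(y)$ | 2 | 5 | 1 | 2 | 3 | 5 | 2 |

Here $Y(0,0)=\{1,4,6\}$ and $Y(1,1)=\{2,4,7\}$. Each has room for exactly the nine variables.

**Lemma 3** *For every $\mathbf t\in F$ there is an assignment that uses each $y\in Y(\mathbf t)$ exactly $w(y)$ times and uses no other value. It is a solution of both versions.*

**Proof** Assign each group variable to the chosen value of its group. Assign a link variable to the chosen value of its block if its domain allows this, and to the chosen value of its group $A_i$ otherwise. That value of $A_i$ receives $1+(M-1-t_i)+t_{i+1}$ variables, which is its capacity.

The value $b_{i,t_i}$ receives its group variable, $t_i+1$ link variables from the right if $i<r$, and $M-t_i$ from the left if $i>1$. This makes $g_i(t_i)$. Since $\eta_p(t_p)+\eta_q(t_q)=H-1$ for every chord, we can divide the chord variables so that each $b_{i,t_i}$ receives $\Lambda\eta_i(t_i)$ of them. Finally we give it $\varphi_i(t_i)$ of the $\sigma$ free variables. ∎

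**Lemma 4** *There are positive integer charges $z^*$, bounded by a polynomial in $r$, $M$ and $L$, for which the cheapest covers are exactly the sets $Y(\mathbf t)$ with $\mathbf t\in F$.*

**Proof** We define nonnegative integer charges $z^{(1)},\dots,z^{(4)}$ and minimize them lexicographically. Charges that we do not specify are 0. In each step we prove a lower bound for the covers $Y$ that attain the bounds of all earlier steps.

*Step 1.* Let $z^{(1)}(y)=1$ for all $y$. The group variables force $z^{(1)}(Y)\ge2r-1$. Equality means that $Y$ contains exactly one value of each group. Denote these values by $b_{i,t_i}$ and $a_{i,s_i}$.

*Step 2.* Exactly $M-t_i+t_{i+1}$ group and link variables have $a_{i,s_i}$ as the only value of $Y$ in their domain. Hence $s_i\ge M-t_i+t_{i+1}$. Let $z^{(2)}(a_{i,s})=s$, $z^{(2)}(b_{1,t})=t$ and $z^{(2)}(b_{r,t})=M-t$. Then
$$z^{(2)}(Y)=rM+\sum_{i<r}\big(s_i-(M-t_i+t_{i+1})\big)\ge rM .$$
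In the case of equality, every $a_{i,s_i}$ is filled by the variables that are forced onto it. The remaining group and link variables then occupy $g_i(t_i)$ places of $b_{i,t_i}$. This leaves $\Lambda\eta_i(t_i)+\varphi_i(t_i)$ places for chord and free variables.

*Step 3.* A chord $(p,q)$ encloses $(q-p+1)/2$ chords, itself included. Their variables must fit into the places left in $B_p,\dots,B_q$. As $\sum_i\varphi_i(t_i)<\Lambda$, dividing by $\Lambda$ and rounding down gives
$$\sum_{i=p}^q\eta_i(t_i)\ge(H-1)(q-p+1)/2.\tag{3}$$
Let $z^{(3)}(b_{i,t})$ be $\eta_i(t)$ times the number of chords $(p,q)$ with $p\le i\le q$. Then $z^{(3)}(Y)$ is the sum of the left-hand sides of (3). It is at least the sum of the right-hand sides, with equality iff (3) is tight for every chord. By induction from the innermost chords outwards, this holds iff $h(t_p)=h(t_q)$ for every chord, that is, iff $\mathbf t\in\Omega$.

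*Step 4.* The chord variables now occupy $\Lambda\sum_i\eta_i(t_i)$ places in total, so the free variables force $\sum_i\varphi_i(t_i)\ge\sigma$. Let $z^{(4)}(b_{i,t})=\varphi_i(t)$. Then $z^{(4)}(Y)\ge\sigma$, with equality iff $\mathbf t\in F$.

The set $F$ is not empty, and by Lemma 3 every $Y(\mathbf t)$ is a cover. So these sets are exactly the lexicographic minima. Take $z^*=\Gamma^3z^{(1)}+\Gamma^2z^{(2)}+\Gamma z^{(3)}+z^{(4)}$, where $\Gamma-1$ is the sum of all entries of the four vectors. ∎

We denote the common charge $z^*(Y(\mathbf t))$ by $\mu$.

## 4 Bounding the number of solutions that share a gate

In this section and the next we fix a circuit that computes $\mathrm{opt}$ for either version of the constraint. The *content* of a parse tree is the multiset of values whose charges appear at its leaves.

**Lemma 5** *Every content has $z^*$-charge at least $\mu$. The contents of charge $\mu$ are exactly the sets $Y(\mathbf t)$ with $\mathbf t\in F$.*

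**Proof** Evaluate the circuit at $\lambda z$, divide by $\lambda$ and let $\lambda$ grow. The constants vanish, so $\mathrm{opt}(z)$ is the least $z$-charge of a content.

Given a content, set $z=0$ on its values and $z=1$ elsewhere. Then $\mathrm{opt}(z)=0$, so the content contains a cover. Since $z^*$ is positive, Lemma 4 shows that its $z^*$-charge is at least $\mu$, with equality only if it is one of the sets $Y(\mathbf t)$.

Given $\mathbf t\in F$, set $z=1$ on $Y(\mathbf t)$ and $z=2r$ elsewhere. Every cover has at least $2r-1$ values, so $\mathrm{opt}(z)=2r-1$ by Lemma 3. A content of this charge has $2r-1$ elements, all from $Y(\mathbf t)$, and contains a cover. It therefore equals $Y(\mathbf t)$. ∎

For each $\mathbf t\in F$ fix a parse tree $\tau(\mathbf t)$ with content $Y(\mathbf t)$. Apart from constants it has one leaf per group. An addition node of this tree partitions the groups into three *classes*: $P_1$ below its first operand, $P_2$ below its second operand, and the rest, $P_0$.

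Suppose that we *mark* one addition node in each $\tau(\mathbf t)$; the next section explains which one. Fix an addition gate of the circuit, and let $R$ be the set of all $\mathbf t$ whose marked node is a copy of this gate. For $\mathbf t\in R$, let $Y_0(\mathbf t),Y_1(\mathbf t),Y_2(\mathbf t)$ be the parts of $Y(\mathbf t)$ in the three classes.

**Lemma 6** *Let $f$ be a function on the values such that $f(Y(\mathbf t))$ is constant on $F$. Then $f(Y_\kappa(\mathbf t))$ is constant on $R$ for $\kappa=0,1,2$.*

**Proof** Let $\mathbf t,\mathbf t'\in R$ and $\kappa\in\{1,2\}$. Exchange the subtrees at the $\kappa$th operand of the two marked nodes. We get two parse trees whose contents have total $z^*$-charge $2\mu$. By Lemma 5, each of these contents is a set $Y(\mathbf t'')$ with $\mathbf t''\in F$. Hence
$$f(Y(\mathbf t))-f(Y_\kappa(\mathbf t))+f(Y_\kappa(\mathbf t'))=f(Y(\mathbf t)),$$
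which is the claim for $\kappa$. The case $\kappa=0$ follows by subtraction. ∎

Taking $f$ to be the indicator function of a group, we see that all $\mathbf t\in R$ have the same classes.

We call the triple $\{B_i,A_i,B_{i+1}\}$ the $i$th *link*, and we identify a chord $(p,q)$ with $\{B_p,B_q\}$. Links and chords are the *ties*. A set of groups *splits* a tie if it contains some but not all of its groups. A *run* consists of $d+2$ consecutive blocks and the groups between them.

**Lemma 7** *Let $U\ge H$ and let $k$ be a positive integer.*

*(a) If some class splits at least $3k$ ties, then $|R|\le|\Omega|/H^k$.*

*(b) If each class contains a run and $B_1,B_r\in P_0$, then $|R|\le|\Omega|/(UL)^3$.*

**Proof** Draw $\mathbf t$ uniformly from $\Omega$. This amounts to independent uniform choices of a digit $u_i=u(t_i)$ for each block and a digit $h$ for each chord. We bound the probability that $\mathbf t\in R$, using three consequences of Lemma 6.

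- *A split chord $(p,q)$.* The quantity $h(t_p)-h(t_q)$ is constant on $F$, so $h(t_p)$ is constant on $R$. A random $\mathbf t$ has the required digit with probability $1/H$.
- *A split link $i$.* With $a_{i,s_i}$ the chosen value of $A_i$, the quantity $t_i+s_i-t_{i+1}$ is constant on $F$. Some class contains exactly one of the three groups. So one of $t_i$, $t_{i+1}$ and $t_{i+1}-t_i$ is constant on $R$. Once the digits $h$ are fixed, this is a condition on $u_i$ and $u_{i+1}$ that holds with probability at most $1/U$.
- *The global sum.* For each class, the sum of $\varphi_i(t_i)$ over its blocks is constant on $R$.

(a) If $k$ chords are split, we have $k$ independent conditions of probability $1/H$. Otherwise at least $2k$ links are split, and $k$ of them have indices of the same parity. These links share no block, so their conditions are independent once the digits $h$ are fixed. The probability is then at most $U^{-k}\le H^{-k}$.

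(b) Fix a run in each class. From left to right we meet $B_1$, the runs of $P_1$ and $P_2$ in some order, and $B_r$. Consecutive items of this list lie in different classes. So in each of the three gaps there is a link whose two blocks lie in different classes. These three links share no block, because a run has more than one block. They also avoid the $d$ inner blocks of each of the three runs, because both neighbors of an inner block lie in its own class.

First reveal all digits except the $u_i$ of the $3d$ inner blocks. The three link conditions hold with probability at most $U^{-3}$. Now consider the inner blocks of one run. Their indices take every residue modulo $d$, so the sum of $u_iU^{\,i\bmod d}$ over them is uniform on $\{0,\dots,U^d-1\}$. As $L$ divides $U^d$, their contribution to the sum of their class is uniform modulo $L$. The three runs contribute independently and to different classes. Hence the three sums take their required values with conditional probability at most $L^{-3}$. ∎

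## 5 Finding the node to mark in a parse tree

We now show that every parse tree has a node to which Lemma 7 applies. Let $G$ be the multigraph on the blocks that has one edge for each tie, joining the two blocks of that tie. Its degrees are at most 3. A set of blocks *cuts* an edge if it contains exactly one of its ends. If the blocks in a set of groups cut an edge, then this set splits the corresponding tie.

The first lemma follows the usual argument for the pathwidth of ternary trees.

**Lemma 8** *In every linear order of the blocks, some prefix cuts at least $\Delta$ edges of $G$.*

**Proof** By induction on $\Delta$. For $\Delta=1$ take the first block. For $\Delta>1$, each of the three copies of $W_{\Delta-1}$ has a prefix of the given order that cuts at least $\Delta-1$ edges inside that copy. Name the copies $X_1,X_2,X_3$ so that their prefixes satisfy $Q_1\subseteq Q_2\subseteq Q_3$. Then $Q_2$ contains a block of $X_1$ and misses a block of $X_3$. The three copies and the outermost chord form a ring, so $G$ remains connected when $X_2$ is removed. Hence $Q_2$ also cuts an edge outside $X_2$. ∎

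**Lemma 9** *Let $k$ be a positive integer and $\Delta>9k(d+3)$. Then every $\tau(\mathbf t)$ has an addition node whose classes satisfy the condition of Lemma 7(a) or 7(b).*

**Proof** Contract the $\min$ nodes, so that the tree is binary. Let $P(v)$ be the set of groups below a node $v$. Assume that no addition node satisfies (a). Then every $P(v)$, and hence also its complement, splits fewer than $3k$ ties.

Put $Z=3k(d+2)$, and call a set of groups *heavy* if it has at least $Z$ blocks. A heavy set that splits fewer than $3k$ ties contains a run. To see this, break the sequence of blocks at the split links. We get at most $3k$ stretches, each of which lies entirely inside or entirely outside the set, together with the groups between its blocks. One of the stretches inside has at least $d+2$ blocks.

We define a variant of the Strahler number. If $P(v)$ is not heavy, $v$ has *rank* 0. Otherwise $v$ has two children, of ranks $\rho_1\ge\rho_2$, and its rank is $\max(\rho_1,\rho_2+1)$.

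We claim that the blocks below a node of rank $\rho$ can be ordered so that every prefix cuts at most $3Z+3k\rho$ edges of $G$. For rank 0 any order will do, by the degree bound. Otherwise list the blocks of the child of larger rank and then those of the other child, ordering each list recursively. The prefixes of the first list satisfy the bound by induction. A longer prefix is the union of the whole first list, which cuts fewer than $3k$ edges, and a prefix of the second, which cuts at most $3Z+3k(\rho-1)$. This proves the claim.

Since $\Delta>3Z+9k$, Lemma 8 implies that the root has rank at least 4. The subtree of a node of rank $\rho\ge1$ contains a node whose children both have rank $\rho-1$. Applying this three times, we find four addition nodes with pairwise disjoint subtrees, each of which has two children of positive rank.

One of the four has neither $B_1$ nor $B_r$ below it. Its classes $P_1$ and $P_2$ are heavy. So is $P_0$, which contains the groups below the other three nodes. Each class therefore contains a run, and (b) holds. ∎

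**Theorem 1** *Fix an integer $d\ge2$. Let $n'$ be sufficiently large and $n'\le n\le n'^{\,d-1}$. There are interval domains for at most $n$ assignment variables over at most $n'$ values, and capacities $w_i$, with the following property. Both for $E_i=[0,w_i]$ and for $E_i=\{0,w_i\}$, every $(\min,+)$ circuit that computes $\mathrm{opt}$ has at least*
$$n^2n'^3\big/2^{O(\sqrt{\log n})}$$
*additions, and every DNNF for the feasible count vectors has at least this many conjunctions. The hidden constant depends only on $d$.*

**Proof** Let $\ell=\lceil\sqrt{\log_2n}\,\rceil$, $H=2^\ell$, $k=6\ell$ and $\Delta=9k(d+3)+1$. Then $r$ and $H$ are $2^{O(\sqrt{\log n})}$, which is $n'^{\,o(1)}$. Let $U$ and $L$ be the largest powers of two with
$$U\le\frac{n'}{8rH},\qquad L\le\frac{n}{2r^2H}.$$
For large $n'$ we have $U\ge H$ and $1\le L\le n\le U^d$, so $L$ divides $U^d$. By (2), the constraint has at most $n'$ values and at most $n'/2+n/2\le n$ variables. Moreover $H^k\ge n^6\ge(UL)^3$.

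In each $\tau(\mathbf t)$ mark the node given by Lemma 9. By Lemma 7, a gate is marked for at most $|\Omega|/(UL)^3$ elements of $F$. By (1), the number of addition gates is at least
$$\frac{(UL)^3}{rL}=\frac{U^3L^2}{r}=\frac{n^2n'^3}{2^{O(\sqrt{\log n})}}.$$
The statement on DNNF follows from Lemma 1. ∎

By Lemma 2, neither exponent can be raised. In particular, no pure dynamic program solves weighted capacitated interval stabbing with $O((n+n')^{5-\varepsilon})$ operations, for any $\varepsilon>0$.

The recurrence of Lemma 2 adds two table entries to each other. The next theorem shows that a pure program of polynomial size cannot avoid this.

**Theorem 2** *For all sufficiently large $N$ there are interval domains and capacities with $n,n'\le N$ such that, in both versions, every sequential circuit for $\mathrm{opt}$ and every decision diagram for the feasible count vectors has size $N^{\Omega(\log N)}$.*

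**Proof** Take $H=U=\lfloor N^{1/4}\rfloor$, $L=d=1$ and $\Delta=\lfloor\frac14\log_3N\rfloor$. By (2), $n,n'\le5N^{3/4}\le N$. Since $L=1$, we have $F=\Omega$.

In a parse tree of a sequential circuit, the additions lie on one path. Order the blocks as they are added along this path, from the bottom up. Every nonempty proper prefix is the set of blocks below an operand of some addition. By Lemma 8, we can therefore mark a node that has a class which splits at least $\Delta$ ties. Lemma 7(a) shows that there are at least $H^{\lfloor\Delta/3\rfloor}=N^{\Omega(\log N)}$ addition gates. Lemma 1 transfers the bound to decision diagrams. ∎

## 6 Deciding feasibility when the count domains have holes

So far the sets $Y(\mathbf t)$ were singled out by charges. With holes, the charges can be stored in the low-order digits of the capacities.

Let $Q$ be one more than the total $z^*$-charge of all values. The *scaled constraint* has $Q$ copies of each assignment variable, and $\mu$ further variables whose domain contains all values. Its count domains are $E_y=\{0,\ Qw(y)+z^*(y)\}$.

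**Lemma 10** *The sets of values used by solutions of the scaled constraint are exactly the sets $Y(\mathbf t)$ with $\mathbf t\in F$.*

**Proof** Given $\mathbf t$, assign all copies as in Lemma 3, and put $z^*(y)$ of the further variables on each $y\in Y(\mathbf t)$. This is a solution.

Conversely, let a solution use the set $Y$. Counting the variables modulo $Q$ gives $z^*(Y)\equiv\mu$. Both numbers lie in $[0,Q)$, so $z^*(Y)=\mu$. Let $X$ be any set of original variables, and let $Y'$ be the set of values of $Y$ that occur in their domains. The copies of $X$ are assigned to $Y'$, so
$$Q|X|\le Qw(Y')+z^*(Y')<Q\,(w(Y')+1).$$
Thus $|X|\le w(Y')$, and by Hall's theorem $Y$ is a cover of the original constraint. Its charge is $\mu$, so Lemma 4 applies. ∎

We use two characterizations of LOGCFL. By Ruzzo [13], it consists of the languages accepted by alternating machines with logarithmic space and accepting trees of polynomial size. By Venkateswaran [15], it consists of the languages accepted by logspace-uniform Boolean circuits of polynomial size and logarithmic depth with binary AND gates, unbounded OR gates and negations only at the inputs.

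**Theorem 3** *Deciding whether a GCC with interval assignment domains and explicitly listed count domains has a solution is LOGCFL-complete under logspace reductions. It remains so if every count domain is $\{0\}$ or of the form $\{0,w\}$.*

**Proof** *Membership.* To verify that an entry in Lemma 2 is finite, an alternating machine guesses a term and checks all its summands. It stores a constant number of indices. The index $j$ decreases along every branch, and two table entries that are added to each other have disjoint ranges $(a,i]$ and $(i,b]$. An accepting tree therefore contains $O(nn')$ table entries and has polynomial size.

*Hardness.* Take a Boolean circuit as above and substitute the input word, so that its inputs become constants. Number its gates, inputs included, from 0 to $q-1$, and let $\delta$ be its depth. Consider the labellings of the complete binary tree of depth $\delta$ by gates that obey the following rules.

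1. The root carries the output gate, and every leaf carries a true input.
2. The two children of a node with an AND gate carry its first and second operand, respectively.
3. Each child of a node with an OR gate carries one of its operands.
4. Each child of a node with an input carries the same input.

In such a labelling every label evaluates to true, by induction from the leaves. If the output is true, a labelling can be built from the root downwards. So a labelling exists iff the circuit accepts. Each rule restricts either single labels or the pair of labels of a parent and one child.

Build the scaled constraint for $\Delta=\delta+1$, $H=q^2$ and $U=L=d=1$. Now $\sigma=0$, and an element of $F$ is an arbitrary choice of one number $t_i<q^2$ per chord, shared by its two blocks. The chords form a complete ternary tree. Keeping only the first and the third child of each node gives a complete binary tree of depth $\delta$. We leave the other chords unrestricted. We encode a gate $g$ by the number $g$ on even levels and by $qg$ on odd levels.

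We can *forbid* a value by replacing its count domain with $\{0\}$. To restrict the label of a chord that opens at position $i$, we forbid every $b_{i,t}$ for which $t$ does not encode a permitted gate.

A parent and its first child have adjacent opening blocks. A parent and its third child have adjacent closing blocks. In both cases one group $A_i$ lies between these blocks. The index of its used value is $M\pm(qg-g')$, where $g$ and $g'$ are the labels on the odd and the even level, and the sign depends only on $i$. Since $0\le g,g'<q$, this index determines both labels. We forbid the values of $A_i$ that correspond to pairs which violate the rules.

By Lemma 10, the resulting constraint has a solution iff a labelling exists. As $\delta$ is logarithmic, $r$ and all capacities and multiplicities are polynomially bounded. They are given by explicit formulas, with $\mu=z^*(Y(0,\dots,0))$, and can be computed in logarithmic space. ∎

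Without holes, feasibility is in NL. Indeed, by Hall's theorem a vector of counts can be realized iff its sum is $n$ and its sum over each interval is at least the number of domains contained in that interval. Together with lower and upper bounds on the counts, these are difference constraints on the prefix sums. A negative cycle can be guessed in logarithmic space, and NL is closed under complement. So unless NL = LOGCFL, no logspace reduction turns constraints with holes into constraints of the kind treated in [8].

## 7 Conclusion

We have shown that the efficient treatment of count variables in [8] does not extend to charges by pure dynamic programming, or to holes by compilation into DNNF. For $n'\le n\le n'^{O(1)}$, the worst-case cost of both methods is $n^2n'^3$ up to a factor $2^{O(\sqrt{\log n})}$, and decision diagrams can require quasi-polynomial size. One hole per count domain already makes feasibility LOGCFL-complete.

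Theorem 1 concerns circuits that are correct for all charges. The scaling of Section 6 increases $n$ by a polynomial factor, so it does not carry the exponent over to feasibility alone. The best running time for that problem, by unrestricted algorithms, is not determined here.
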